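\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\conv}{\mathop{\mathrm{conv}}\nolimits}
\newcommand{\eee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Moments of the random width]{Moments of the random width: a jump from the regular simplex to the regular crosspolytope in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_K$ be the width of $K$ in a uniformly random direction. Among polytopes with at most $2n$ vertices in the unit ball of $\R^d$, $d\geq 2n-1$, the regular simplex is known to maximize $\E W_K$. We find all maximizers of $\E W_K^p$ for every real $p\geq1$, provided that $n$ exceeds an absolute constant. There is a critical exponent
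$$
p_n=1+\left(\frac{24}{\pi^2}+o(1)\right)\frac{\log^2n}{n}
$$
such that the only maximizer is the regular simplex if $1\le p<p_n$, and the regular $n$-dimensional crosspolytope if $p>p_n$. For $p=p_n$ these two polytopes are the only maximizers. Equivalently, we determine, for large $n$, which centered Gaussian vectors with $2n$ coordinates of variance at most one maximize the $p$-th moment of the range.
\end{abstract}

\maketitle

\section{A question on the moments of the width}

\subsection{Introduction}
For a compact convex set $K\subset\R^d$ and a point $U$ uniformly distributed on the unit sphere, the random width of $K$ is
$$
W_K=\max_{x\in K}\langle U,x\rangle-\min_{x\in K}\langle U,x\rangle .
$$
Which polytope with $2n$ vertices in the unit ball has the largest moment $\E W_K^p$?

For $p=1$ this is the simplex mean width problem. Mulgund~\cite{M1} recently proved that the answer is the inscribed regular simplex $T_{2n-1}$; for the equality case see also~\cite{SYXI}. In~\cite{M2} he showed that this simplex even has the stochastically largest Gaussian support function. Such results do not decide the case $p>1$, which depends on the \emph{joint} law of the support function in two opposite directions.

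Our question is suggested by two results of Kabluchko, Litvak and Zaporozhets~\cite{KLZ} on the crosspolytope $C_n=\conv(\pm e_1,\dots,\pm e_n)$. The first one~\cite[Corollary~2.4]{KLZ} says that, in a common ambient space,
\begin{equation}\label{eq:KLZ}
\E W_{C_n}=\left(1-\frac{1+o(1)}{4n}\right)\E W_{T_{2n-1}} .
\end{equation}
By the second one~\cite[Theorem~3.7]{KLZ}, the widths of the simplex and of the crosspolytope fluctuate like $G_1+G_2$ and $2G_1$, respectively, where $G_1,G_2$ are independent Gumbel variables. So the crosspolytope loses very little in the mean and has twice the limiting variance. Higher moments for these particular polytopes were computed in~\cite{F1,F2,KLZ}, but we know of no work on the extremal problem for $p>1$.

We show that for large $n$ the crosspolytope takes over almost immediately, and that no third polytope is ever optimal.

\begin{theorem}\label{thm:geo}
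There are an absolute constant $n_0$ and numbers $p_n>1$, $n\geq n_0$, with
\begin{equation}\label{eq:pn}
p_n=1+\left(\frac{24}{\pi^2}+o(1)\right)\frac{\log^2n}{n},\qquad n\to\infty,
\end{equation}
such that the following holds for $n\geq n_0$ and $d\geq2n-1$. Up to orthogonal transformations, the maximizers of $\E W_K^p$ among polytopes with at most $2n$ vertices in the unit ball of $\R^d$ are exactly
\begin{itemize}
\item[(i)] $T_{2n-1}$, if $1\leq p<p_n$;
\item[(ii)] $T_{2n-1}$ and $C_n$, if $p=p_n$;
\item[(iii)] $C_n$, if $p_n<p<\infty$.
\end{itemize}
Part~{\rm(iii)} holds for all $d\geq n$.
\end{theorem}

Thus, for every fixed $p>1$, the analogue of the simplex mean width theorem fails for large $n$. In dimension $2n-1$ the maximizer is then not even full-dimensional.

\begin{remark}
We do not estimate $n_0$, and we do not treat small $n$ or an odd number of vertices.
\end{remark}

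\subsection{Probabilistic statement}
Put $N=2n$, and let $\eta=(\eta_1,\dots,\eta_N)$ be a standard Gaussian vector. For a centered Gaussian vector $Y$ in $\R^N$ write
$$
J(Y)=\E\Big(\max_iY_i-\min_iY_i\Big)^p .
$$
A \emph{simplex vector} has unit variances and all correlations equal to $-1/(N-1)$. A \emph{crosspolytope vector} is distributed as $(\eta_1,-\eta_1,\dots,\eta_n,-\eta_n)$, up to the order of the coordinates. The corresponding values of $J$ are
$$
J^{\triangle}=\Big(\frac N{N-1}\Big)^{p/2}J(\eta),\qquad J^{\diamond}=2^p\,\E\max_{i\leq n}|\eta_i|^p .
$$

\begin{theorem}\label{thm:prob}
There are $n_0$ and $p_n>1$ satisfying~\eqref{eq:pn} such that, for $n\geq n_0$ and $p\geq1$, every centered Gaussian vector $\xi$ in $\R^{2n}$ with $\E\xi_i^2\leq1$ satisfies
$$
J(\xi)\leq\max\{J^\triangle,J^\diamond\}.
$$
Equality can hold only for simplex and crosspolytope vectors. Moreover, $J^\diamond-J^\triangle$ has the sign of $p-p_n$.
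\end{theorem}

Theorem~\ref{thm:geo} follows as in~\cite[Theorem~3.1]{KLZ}. If $K=\conv(x_1,\dots,x_N)$, $g$ is standard Gaussian in $\R^d$ and $\xi_i=\langle g,x_i\rangle$, then $J(\xi)=\E|g|^p\,\E W_K^p$. The law of $\xi$ determines the points $x_i$ up to an orthogonal map.

By compactness, $J$ has a maximizer. Every maximizer has unit variances. Indeed, the $p$-th power of the range is a convex, non-affine function of each coordinate, so adding independent Gaussian noise to that coordinate strictly increases $J$. \emph{From now on, $\xi$ has unit variances and correlations $\rho_{ij}$.}

\section{Comparison with the simplex and the crosspolytope}

\subsection{Notation}
Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. We assume that $n$ is large. The letters $c,C$ denote positive absolute constants, and all $o(1)$ terms are uniform in $\xi$, in the indices, and in $p$ from the stated range. Define $u$ by $\bar\Phi(u)=1/N$. Then $u\sim\sqrt{2\log N}$ and, for bounded $a$ and fixed $\lambda>0$,
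$$
\bar\Phi\Big(u+\frac au\Big)\sim\frac{\eee^{-a}}N,\qquad
\varphi\Big(u+\frac au\Big)\sim\frac{u\eee^{-a}}N,\qquad
\bar\Phi(\lambda u+a)=N^{-\lambda^2+o(1)} .
$$

Let $\eps=p-1$ and $f(t)=\max\{t,0\}^p$. For a centered Gaussian vector $Y$ put $M=\max Y_i$, $M'=-\min Y_i$ and $F_Y(t)=\P[M\leq t]$. Since $(M,M')$ is exchangeable,
\begin{equation}\label{eq:split}
J(Y)=\E f(2M)-\Gamma(Y),\qquad
\Gamma(Y):=\E\Big[\frac{f(2M)+f(2M')}2-f(M+M')\Big]\geq0 .
\end{equation}
Set
$$
\omega=\frac u{N^2},\qquad s=\frac{\pi^2\eps}{12u^3N},\qquad
\chi=\frac s\omega=\frac{\eps}{\eps_*},\quad\text{where }\ \eps_*=\frac{12u^4}{\pi^2N}\sim\frac{24\log^2n}{\pi^2n}.
$$
The idea of the proof is that a vertex without an antipode adds at most about $\omega$ to the first term in~\eqref{eq:split}, and at least about $s$ to the Jensen gap $\Gamma$.

Following~\cite{M1}, we also use the vector
$$
X_i=\sqrt{1-1/N}\,\xi_i+\eta_0/\sqrt N,
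$$
where $\eta_0$ is an independent standard normal variable. Its correlations are $r_{ij}=\rho_{ij}+(1-\rho_{ij})/N$. All $r_{ij}$, $i\neq j$, vanish iff $\xi$ is a simplex vector, and $J(\xi)\geq J^\triangle$ iff $J(X)\geq J(\eta)$. We can write $X_i=\langle g,v_i\rangle$ with unit vectors $v_i$, and the direction of $\eta_0$ provides a vector $v_0$ with
\begin{equation}\label{eq:v0}
|v_0|^2=N,\qquad\langle v_0,v_i\rangle=1,\quad i=1,\dots,N .
\end{equation}

\subsection{Paired and free vertices}
Fix $\beta=10^{-3}$ and $\delta=\beta^2/2$. Call distinct indices $i,j$ \emph{neighbors} if $|\rho_{ij}|>\beta$, and \emph{opposite} if $1+\rho_{ij}\leq1/u$. Take a maximal matching in the graph with edges $\{\rho_{ij}>\delta\}$, and let $Z$ be its vertex set. Outside $Z$ all correlations are at most $\delta$.

Every index $i$ has at most $4/\beta^2$ neighbors outside $Z$. This is the usual Plotkin-type argument: if $l$ of them have $\rho_{ij}$ of the same sign, then the sum of these $\xi_j$ has variance between $\beta^2l^2$ and $l+\delta l^2$, so $l\leq2/\beta^2$. Also, $i$ is opposite to at most one index outside $Z$, because two such indices would have correlation close to $1$.

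Let $Z'$ consist of the indices outside $Z$ having a neighbor in $Z$. Let $B$ consist of $Z$, $Z'$, and the indices opposite to an element of $Z'$. Then $|B|\leq C|Z|$. An index $i\notin B$ is either \emph{paired}, that is, opposite to exactly one index $i'$, which also lies outside $B$, or \emph{free}, that is, opposite to no index. In both cases it has at most $C$ neighbors, all outside $Z$ and negatively correlated with it.

Let $k$ and $m$ be the numbers of paired and free indices. Put $d_i=1+\rho_{ii'}$ for paired $i$ and $d_i=1$ for free $i$, and let $D=\sum_{i\text{ paired}}d_i$. The next three statements are proved in Sections~\ref{sec:A}, \ref{sec:B} and~\ref{sec:C}. In them, $c_0\in(0,1)$ is an absolute constant.

\begin{proposition}\label{prop:A}
If $\eps\geq N^{-9/10}$, then $J(\xi)<J^\diamond$ unless $m=D=|Z|=0$.
\end{proposition}

\begin{proposition}\label{prop:B}
If $\eps\leq N^{-9/10}$, $\chi\geq1/2$ and $J(\xi)\geq J^\triangle$, then
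$$
J^\diamond-J(\xi)\geq\omega(D+|Z|)+sm\Big(1+c_0\frac kN-\frac1\chi-o(1)\Big).
$$
\end{proposition}

\begin{proposition}\label{prop:C}
If $\chi\leq2$ and $J(\xi)\geq J^\triangle$, then $|B|=o(N)$, and either $\xi$ is a simplex vector or $\chi(1-c_0m/N)\geq1-o(1)$.
\end{proposition}

\subsection{Deduction of Theorem~\ref{thm:prob}}
Let $\xi$ be a maximizer. Suppose first that $m=D=|Z|=0$, so that the coordinates of $\xi$ are $\pm\zeta_1,\dots,\pm\zeta_n$. The Khatri--\v Sid\'ak inequality, a special case of~\eqref{eq:prod} below, gives
$$
F_\xi(t)\geq\P[|\zeta_i|\leq t,\,|\zeta_j|\leq t]\,(1-2\bar\Phi(t))^{n-2},\qquad t>0,\ i\ne j.
$$
The bivariate probability is strictly increasing in $|\E\zeta_i\zeta_j|$, by~\eqref{eq:plackett}. Hence $\xi$ is a crosspolytope vector.

Fix $0<c_1\leq c_0/10$. If $\chi\geq1+c_1$, then $m=D=|Z|=0$ by Propositions~\ref{prop:A} and~\ref{prop:B}. If $\chi\leq1-c_1$, then $\xi$ is a simplex vector by Proposition~\ref{prop:C}. If $|\chi-1|\leq c_1$, then $|B|=o(N)$, so $k\geq N/3$ or $m\geq N/3$. In the first case Proposition~\ref{prop:B} gives $m=D=|Z|=0$. In the second, Proposition~\ref{prop:C} shows that $\xi$ is a simplex vector. So there are never any other maximizers.

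It remains to study $h(p)=J^\diamond-J^\triangle$. We have seen that $h<0$ for $\chi\leq1-c_1$ and $h>0$ for $\chi\geq1+c_1$. By~\eqref{eq:KLZ}, $h(1)\sim-u/N$, so $h'\geq cu^{-3}$ somewhere on $[1,1+2\eps_*]$. On this interval $|h''|\leq Cu^2$, because $t^p\log^2t\leq C(1+t^2)$. Thus $h'>0$ on the whole interval, and $h$ has a unique zero $p_n$. Since $c_1$ can be arbitrarily small, $p_n-1\sim\eps_*$. \hfill$\Box$

\section{A product inequality}
Let $\gamma$ be the standard Gaussian measure. Nakamura and Tsuji~\cite{NT} extended Royen's Gaussian correlation inequality~\cite{R} to the centered, non-symmetric setting. We use the form given by Courtade~\cite[Corollary~2]{Co}: if $g_1,\dots,g_l$ are upper semicontinuous log-concave functions with $0<\int g_j\,\dd\gamma<\infty$ and $\int xg_j(x)\,\dd\gamma=0$, then
\begin{equation}\label{eq:NT}
\prod_j\int g_j\,\dd\gamma\leq\inf_\theta\int\eee^{\langle\theta,x\rangle}\prod_jg_j(x)\,\dd\gamma .
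\end{equation}
For a closed convex set $K$ with $0$ in its interior, define
$$
\psi(K)=\min_\theta\int_K\eee^{\langle\theta,x\rangle}\dd\gamma=\min_\theta\,\eee^{|\theta|^2/2}\gamma(K-\theta)\leq\gamma(K).
$$
The logarithm of the integral is strictly convex and coercive in $\theta$, and at the minimum the function $\ind_K\eee^{\langle\theta,\cdot\rangle}$ is centered. So~\eqref{eq:NT} gives $\psi(\bigcap K_j)\geq\prod\psi(K_j)$. Consequently, for every $z$ interior to all $K_j$,
\begin{equation}\label{eq:prod}
\gamma\Big(\bigcap_jK_j\Big)\geq\eee^{-|z|^2/2}\prod_j\psi(K_j-z).
\end{equation}
For half-spaces this is Mulgund's recentering argument~\cite{M1}. We apply it also to blocks of constraints and to conditional laws. If $z_I$ is the Gaussian barycenter of an interval $I\subset\R$, then the minimum defining $\psi(I-z_I)$ is attained at $\theta=-z_I$, whence
\begin{equation}\label{eq:bary}
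\log\psi(I-z_I)=\log\gamma(I)+z_I^2/2 .
\end{equation}

\begin{lemma}\label{lem:psi}
{\rm(a)} If $0<q=1-\gamma(K)\leq1/48$, then $\log\psi(K)\geq-q-Cq^2\log(1/q)$.

{\rm(b)} Let $K=\{x:\langle x,x_1\rangle\leq t,\ \langle x,x_2\rangle\leq t\}$, where $t>0$ and $x_1,x_2$ are unit vectors with inner product $\rho$. Put $\Phi_\rho(t)=\gamma(K)$. Then
$$
\log\frac{\Phi_\rho(t)}{\psi(K)}\leq
\begin{cases}
(1+\rho)\varphi(t)^2(1+Ct\varphi(t)),&\text{if }t\geq C,\\
(1+\rho)/t^2,&\text{if }1+\rho\leq c\min\{t^2,1\}.
\end{cases}
$$
\end{lemma}

\begin{proof}
(a) Let $b=|\int_Kx\,\dd\gamma|$. Passing to the complement of $K$, we get $b\leq\varphi(\bar\Phi^{-1}(q))\leq Cq\sqrt{\log(1/q)}$. By Cauchy--Schwarz, $\int_K\langle\theta,x\rangle_+^2\dd\gamma\geq(\frac12-\sqrt{3q})|\theta|^2\geq|\theta|^2/4$. Since $\eee^y\geq1+y+y_+^2/2$,
$$
\psi(K)\geq\min_\theta\big(1-q-b|\theta|+|\theta|^2/8\big)=1-q-2b^2 .
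$$

(b) By symmetry, the optimal $\theta$ is a multiple of $x_1+x_2$. So, with $\sigma=\sqrt{(1+\rho)/2}$, we minimize the convex function $\ell(y)=y^2/2+\log\Phi_\rho(t-\sigma y)$. On $(0,\infty)$ we have $0\leq(\log\Phi_\rho)'\leq H:=2\varphi/(1-2\bar\Phi)$, where $H$ decreases and $H(t)\leq1/t$. Under either hypothesis, $H_1:=H(t-2\sigma^2H(t))\leq2H(t)$. Hence $\ell'(0)\leq0\leq\ell'(2\sigma H(t))$. Between these two points,
$$
\ell(y)\geq\ell(0)+y^2/2-\sigma yH_1\geq\ell(0)-\sigma^2H_1^2/2 .
$$
Finally, $H_1\leq2/t$, and $H_1=2\varphi(t)(1+O(t\varphi(t)))$ for large $t$.
\end{proof}

Taking $\rho=0$ in (b), we see that for large $t$
\begin{equation}\label{eq:half}
\log\psi((-\infty,t])\geq\log\Phi(t)-\tfrac12\varphi(t)^2(1+Ct\varphi(t)).
\end{equation}

We also need Plackett's identity~\cite{P}. For a non-degenerate centered Gaussian vector $Y$ with unit variances and correlations $\lambda_{ij}$,
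\begin{equation}\label{eq:plackett}
\frac{\partial}{\partial\lambda_{ij}}\P[Y_l\leq t_l\ \forall l]=\varphi_{\lambda_{ij}}(t_i,t_j)\,\P[Y_l\leq t_l\ \forall l\neq i,j\mid Y_i=t_i,Y_j=t_j],
\end{equation}
where $\varphi_\lambda$ is the bivariate normal density. The bounds obtained by integrating it extend to degenerate vectors by continuity. Note that, for large $t$,
\begin{equation}\label{eq:phi2}
\varphi_\lambda(t,t)=\frac{\varphi(t)^2}{\sqrt{1-\lambda^2}}\exp\Big(\frac{t^2\lambda}{1+\lambda}\Big),\qquad
\frac{\partial}{\partial\lambda}\log\varphi_\lambda(t,t)\geq\frac{t^2}5 .
\end{equation}

\section{Proof of Proposition~\ref{prop:A}}\label{sec:A}
We begin with the first term in~\eqref{eq:split}. Put
$$
F^\diamond(t)=(1-2\bar\Phi(t))^n,\qquad\omega_p=\int_0^\infty f'(2t)F^\diamond(t)\varphi(t)^2\,\dd t .
$$
The substitution $t=u+a/u$ shows that $\omega_p\geq cf'(2u)\omega$ for all $p\ge1$. Since $F^\diamond(t)\leq t^2(1-2\bar\Phi(u/2))^{n-2}$ for $t\leq u/2$,
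\begin{equation}\label{eq:low}
\int_0^{u/2}f'(2t)(1+t^{-2})F^\diamond(t)\,\dd t\leq f'(2u)\eee^{-\sqrt N}=o(\omega_p).
\end{equation}
If $\eps\leq N^{-9/10}$, the same substitution and dominated convergence give, as in~\cite[Section~5]{KLZ},
\begin{equation}\label{eq:omega}
\omega_p\sim\omega\int_\R\eee^{-2a}\exp(-\eee^{-a})\,\dd a=\omega .
\end{equation}

\begin{lemma}\label{lem:one}
For all $p\geq1$ we have $\E f(2\max\xi_i)-J^\diamond\leq\omega_p\big((1+o(1))(m+D)-|Z|\big)$.
\end{lemma}

\begin{proof}
The left-hand side equals $\int_0^\infty2f'(2t)(F^\diamond-F_\xi)\,\dd t$. Apply~\eqref{eq:prod} with $z=0$ to the constraints $\xi_i\leq t$, grouped as follows: the edges of the matching on $Z$, the pairs $\{i,i'\}$, and at most $m+C|Z|$ singletons. We have $\Phi_\rho\geq1-2\bar\Phi$ for every $\rho$, including $\Phi_0=\Phi^2$. For $\rho>\delta$ we have $\Phi_\rho\geq(1-2\bar\Phi)(1+P_\delta)$, where
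$$
P_\delta(t)=\exp\Big(-\frac{(1+o(1))t^2}{1+\delta}\Big)
$$
is the probability that two standard normal variables with correlation $\delta$ both exceed $t$. As $P_\delta/\varphi^2\to\infty$, Lemma~\ref{lem:psi}(b), \eqref{eq:half} and $\eee^y\geq1+y$ yield
$$
F^\diamond-F_\xi\leq\tfrac12F^\diamond\varphi^2\big((1+o(1))(m+D)-2|Z|\big),\qquad t\geq u/2 .
$$
For $0<t\leq u/2$ we use $F^\diamond-F_\xi\leq C(m+D+|Z|)(1+t^{-2})F^\diamond$. This is trivial unless $m=|Z|=0$ and $D\leq c\min\{t^2,1\}$, and then it follows from the second case of Lemma~\ref{lem:psi}(b). Integrate and use~\eqref{eq:low}.
\end{proof}

Next we distribute the Jensen gap among the vertices. With $w(x,y)=f'(x+y)-f'(2y)$, which is non-negative for $y<x$,
\begin{equation}\label{eq:gap}
\Gamma(Y)=2\,\E\int w(M,y)\ind_{\{M'\leq y<M\}}\,\dd y .
\end{equation}
Let $\Omega\subset\{(x,y):0<y<x\}$. Splitting according to the location of a strict maximum, we see that the part of~\eqref{eq:gap} where $(M,y)\in\Omega$ is at least $\sum_i\Gamma_i(\Omega)$, where
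\begin{gather*}
\Gamma_i(\Omega)=2\iint_\Omega\varphi(x)w(x,y)Q_i(x,y)\,\dd x\,\dd y,\\
Q_i(x,y)=\P[-y\leq Y_j<x\ \ \forall j\neq i\mid Y_i=x].
\end{gather*}

Let $Y$ be $\xi$ or $X$, and let $\lambda_{ij}$ be its correlations, so that $|\lambda_{ij}-\rho_{ij}|\leq2/N$. Given $Y_i=x$, the variable $Y_j$ is normal with mean $\lambda_{ij}x$ and variance $1-\lambda_{ij}^2$. If $i\notin B$ and $j$ is a neighbor of $i$ not opposite to it, then $1-|\lambda_{ij}|\geq1/(2u)$. Therefore, for $x\geq u-O(1/u)$ and $t\geq x-O(1/u)$,
\begin{equation}\label{eq:neigh}
\P[|Y_j|\geq t\mid Y_i=x]\leq2\bar\Phi(c\sqrt u)=o(1).
\end{equation}

\begin{lemma}\label{lem:union}
Let $Y\in\{\xi,X\}$, $i\notin B$ and $x\geq u$. Suppose that
\begin{equation}\label{eq:union}
\sum_{j:\,|\rho_{ij}|\leq\beta}\P[|Y_j|\geq x-1/x\mid Y_i=x]\leq1/20 .
\end{equation}
Then $Q_i(x,y)\geq1/5$ whenever $0<x-y\leq\min\{\sqrt{d_i}/4,\,1/x\}$.
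\end{lemma}

\begin{proof}
By~\eqref{eq:neigh} and~\eqref{eq:union}, the constraints with $j$ not opposite to $i$ all hold with conditional probability at least $19/20-o(1)$. If $i$ is paired, then $Y_{i'}$ has conditional mean in $[-x,0]$ and conditional variance at least $d_i/2$. So its constraint holds with probability at least $\bar\Phi(1/2)-o(1)>0.3$.
\end{proof}

Now let $\eps\geq N^{-9/10}$, $Y=\xi$, $\Omega=\{0<y<x\}$ and $u_1=(1+2\beta)u$. For $x\geq u_1$, the sum in~\eqref{eq:union} is at most $2N\bar\Phi((1-\beta)u_1-1)=o(1)$. Since $f''(t)=\eps f'(t)/t$, we have $w(x,y)\geq\eps(x-y)f'(2x-2)/(2x)$ for $0<x-y\leq1$. Lemma~\ref{lem:union} gives, for $i\notin B$,
$$
\Gamma_i(\Omega)\geq c\,d_i\,A,\qquad A:=\eps\int_{u_1}^\infty f'(2t)\varphi(t+1)t^{-3}\,\dd t .
$$
On the other hand,
$$
\omega_p\leq f'(2u_1)\,\omega_1+\int_{u_1}^\infty f'(2t)\varphi(t)^2\,\dd t .
$$
Both terms are $o(A)$, uniformly in $p$. For the first, $A\geq f'(2u_1)N^{-1.91}$ while $\omega_1=N^{-2+o(1)}$. For the second, $\eps\varphi(t+1)t^{-3}/\varphi(t)^2\to\infty$ uniformly in $t\geq u_1$. Hence $\Gamma(\xi)\geq2\omega_p(m+D)$. Together with~\eqref{eq:split} and Lemma~\ref{lem:one}, this proves the proposition. \hfill$\Box$

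\section{Proof of Proposition~\ref{prop:B}}\label{sec:B}
Throughout this section and the next one, $\eps\leq N^{-9/10}$ and $J(\xi)\geq J^\triangle$. We write $x=u+a/u$, $y=u+b/u$, and put
$$
\cW=\{(1-\beta)u\leq y<x\leq10u\},\qquad\cW_1=\{-1\leq b<a\leq1\}.
$$

\subsection{The independent case}
Uniformly for bounded $a,b$,
\begin{equation}\label{eq:kernel}
2\varphi(x)w(x,y)\,\dd x\,\dd y=(1+o(1))\frac{\eps}{u^3N}\,(a-b)\eee^{-a}\,\dd a\,\dd b .
\end{equation}
For $Y=\eta$, each $Q_i$ equals $Q^0=(\Phi(x)-\bar\Phi(y))^{N-1}$, which tends to $\exp(-\eee^{-a}-\eee^{-b})$. Moreover,
\begin{equation}\label{eq:pi}
\iint_{b<a}(a-b)\eee^{-a}\exp(-\eee^{-a}-\eee^{-b})\,\dd a\,\dd b=\frac14\E(G_1-G_2)^2=\frac{\pi^2}{12}.
\end{equation}
On $\cW$ we have $\varphi(x)\leq\varphi(u)\eee^{-a}$ and $w\leq C\eps(a-b)/u^2$, and also $Q^0\leq\exp(-c\eee^{-b/2})$ if $b\leq0$. By dominated convergence, the common value $s_0$ of $\Gamma_i(\cW)$ for $Y=\eta$ is $(1+o(1))s$.

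The part of~\eqref{eq:gap} where $(M,y)\notin\cW$ is $\E\,G(Y)$ for a permutation invariant function $G$. It satisfies $0\leq G\leq f(2M)+f(2M')$ and vanishes unless $M'<(1-\beta)u$ or $M>10u$. For $Y=\eta$ this event has probability $N^{-99+o(1)}$. Hence
\begin{equation}\label{eq:G}
\Gamma(\eta)=Ns_0+\E\,G(\eta),\qquad\|G(\eta)\|_{L^2}\leq N^{-20}.
\end{equation}

\subsection{Most correlations are small}
Apply~\eqref{eq:prod} to the constraints $X_i\leq t$ with
\begin{equation}\label{eq:z}
z=-v_0\,\varphi(t)/\Phi(t).
\end{equation}
By~\eqref{eq:v0} and~\eqref{eq:bary}, we recover Mulgund's inequality $F_X\geq\Phi^N$. Define the deficit
$$
\Delta=\int_0^\infty2f'(2t)\big(F_X(t)-\Phi(t)^N\big)\,\dd t\geq0 .
$$
By~\eqref{eq:split} and our standing assumption,
\begin{equation}\label{eq:deficit}
0\geq J(\eta)-J(X)=\Delta+\Gamma(X)-\Gamma(\eta).
\end{equation}
In particular,
\begin{equation}\label{eq:small}
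\Delta\leq Ns_0+N^{-20}\leq N^{-9/10}.
\end{equation}

\begin{lemma}\label{lem:row}
For every $i$, both $\sum_jr_{ij}^2$ and $\sum_j\rho_{ij}^2$ are at most $N^{2/3}$. Consequently, $\sum_j|r_{ij}|\leq N^{5/6}$, and $|\rho_{ij}|>u^{-3}$ for at most $N^{3/4}$ indices $j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:small}, there is $t\in[u,u+1/u]$ with $F_X(t)\leq\eee^{-\mu}+uN^{-9/10}$, where $\mu=N\bar\Phi(t)\leq1$. The matrix $(r_{jl}-r_{ij}r_{il}/u^2)_{j,l}$ is positive semidefinite. So we may write $X_j=r_{ij}\zeta/u+\sigma_jX_j'$, where $\sigma_j^2=1-r_{ij}^2/u^2$, the Gaussian vector $X'$ has unit variances, and $\zeta$ is an independent standard normal variable. Put
$$
h(z)=\sum_j\bar\Phi\Big(\frac{t-r_{ij}z/u}{\sigma_j}\Big),\qquad\text{so that}\quad\E h(\zeta)=\mu .
$$
For $|z|\leq2u$ each summand is at most $N^{-1+o(1)}$, and $\P[|\zeta|>2u]\leq N^{-3}$. Conditioning on $\zeta$ and using~\eqref{eq:prod} and Lemma~\ref{lem:psi}(a), we get $F_X(t)\geq\E\eee^{-h(\zeta)}-N^{-1+o(1)}$. Since
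$$
\eee^{-h}\geq\eee^{-\mu}(1-h+\mu)+c\min\{(h-\mu)^2,1\}\qquad\text{for }h\geq0,
$$
it follows that $\E\min\{(h(\zeta)-\mu)^2,1\}\leq N^{-9/10+o(1)}$.

Let $A=N^{-1}\sum_jr_{ij}^2\leq1$. Differentiation gives $h''\geq cA$ on $[-2,2]$. Thus, for each $z\in[0,1]$, we have $|h-\mu|\geq cA$ at one of the points $z-1,z,z+1$. So the last expectation is at least $cA^2$, and $NA\leq N^{11/20+o(1)}$. Finally, $|r_{ij}-\rho_{ij}|\leq2/N$.
\end{proof}

\subsection{The contribution of one vertex}
Call a pair $\{j,j'\}$ of paired indices \emph{tight} if $d_j\leq u^{-2}$. Let $k_1$ be the number of indices in tight pairs, and let $k_2=k-k_1$. For free $i$, let $\kappa_i$ be the number of tight pairs with $|\rho_{ij}|,|\rho_{ij'}|\leq u^{-3}$. By Lemma~\ref{lem:row}, $\sum_i\kappa_i\geq k_1m/2-N^{3/4}\min\{k,m\}$. Hence
\begin{equation}\label{eq:Theta}
\Theta:=k_2+\frac1N\sum_{i\text{ free}}\kappa_i\geq\frac{km}{2N}-N^{-1/4}\min\{k,m\}.
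\end{equation}

\begin{lemma}\label{lem:share}
For $Y\in\{\xi,X\}$,
$$
\Gamma_i(\cW)\geq
\begin{cases}
cs\min\{u^2d_i,1\},&\text{if $i$ is paired},\\
s(1-o(1)+c\kappa_i/N),&\text{if $i$ is free}.
\end{cases}
$$
\end{lemma}

\begin{proof}
Condition on $Y_i=x$ and let $q_j$ be the probability that $Y_j\notin[-t_1,t_2]$, where $x,t_1,t_2=u+O(1/u)$. Apart from $i$ and $i'$, there are three kinds of indices $j$.
\begin{itemize}
\item If $|\rho_{ij}|\leq u^{-3}$, then $q_j=(1+o(1))(\bar\Phi(t_1)+\bar\Phi(t_2))$.
\item At most $N^{3/4}$ indices have $u^{-3}<|\rho_{ij}|\leq\beta$, and for them $q_j\leq N^{-9/10}$.
\item There are at most $C$ neighbors, and for them $q_j=o(1)$ by~\eqref{eq:neigh}.
\end{itemize}

It follows that~\eqref{eq:union} holds for $a\in[a_0,a_0+1]$ if $a_0$ is a large absolute constant. Lemma~\ref{lem:union} and~\eqref{eq:kernel} now give the bound for paired $i$.

Let $i$ be free, $t_1=y$ and $t_2=x$. Then $\max q_j=o(1)$ and $\sum q_j=\eee^{-a}+\eee^{-b}+o(1)$. Inequality~\eqref{eq:prod} with $z=0$ and Lemma~\ref{lem:psi}(a) give
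\begin{equation}\label{eq:Qfree}
\log Q_i\geq-\eee^{-a}-\eee^{-b}-o(1)
\end{equation}
uniformly for bounded $a,b$.

On $\cW_1$ we can do better. Let $\{j,j'\}$ be a pair counted by $\kappa_i$. Conditionally, $Y_j$ and $-Y_{j'}$ have means $O(u^{-2})$, variances $1-O(u^{-6})$ and correlation $\lambda\geq1-Cu^{-2}$. So both constraints fail simultaneously with probability at least $\frac12\bar\Phi((u+2/u)/\lambda)\geq c/N$. If $K_j,K_{j'}$ are the corresponding slabs, Lemma~\ref{lem:psi}(a) yields
\begin{equation}\label{eq:block}
\log\psi(K_j\cap K_{j'})\geq-q_j-q_{j'}+c/N\geq\log\psi(K_j)+\log\psi(K_{j'})+c/N .
\end{equation}
Treating these pairs as blocks adds $c\kappa_i/N$ to the right-hand side of~\eqref{eq:Qfree} on $\cW_1$. It remains to integrate over large bounded sets of $(a,b)$, using~\eqref{eq:kernel} and~\eqref{eq:pi}.
\end{proof}

For paired $i$ we have $d_i\leq1/u$, so $\min\{u^2d_i,1\}\geq ud_i$. This minimum equals $1$ for $k_2$ indices. Therefore
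$$
\Gamma(\xi)\geq s\big((1-o(1))m+c\Theta+cuD\big).
$$
Combine this with~\eqref{eq:split}, \eqref{eq:omega}, \eqref{eq:Theta} and Lemma~\ref{lem:one}. If $\chi\geq1/2$, then $csu\geq3\omega$, and Proposition~\ref{prop:B} follows. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:C}}\label{sec:C}
Here $s\leq2\omega$. Since $\xi$ may be arbitrarily close to a simplex vector, we must bound every error term by $o(\Delta)$. Call an index \emph{ordinary} if it is free and has no neighbors. Let $\nu$ be the number of indices that are not ordinary. Put
$$
S=\sum_{i\neq j}r_{ij},\qquad V=\sum_{i\neq j}r_{ij}^2 .
$$
By~\eqref{eq:v0} and Cauchy--Schwarz, $S=|\sum_{i\ge1} v_i|^2-N\geq0$.

\subsection{Lower bounds for the deficit}

\begin{lemma}\label{lem:deficit}
We have
$$
k\omega\leq(1+o(1))\Delta,\qquad|B|\omega\leq N^{-c}\Delta,\qquad\nu\omega\leq C\Delta,\qquad S+V\leq N^{17/6+o(1)}\Delta .
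$$
\end{lemma}

\begin{proof}
Let $t=u+O(1/u)$ and $t'=t+\varphi(t)/\Phi(t)$. Apply~\eqref{eq:prod} with the shift~\eqref{eq:z}, but treat the edges of some matching as blocks. By~\eqref{eq:bary}, singletons contribute $0$ to the resulting lower bound for $\log(F_X/\Phi^N)$. By Lemma~\ref{lem:psi}(b), an edge with $r_{ij}=r$ contributes at least
$$
\log\Phi_r(t')-2\log\Phi(t)-(2+r)\varphi(t)^2-N^{-3+o(1)} .
$$
Up to errors $N^{-3+o(1)}$, we have $\log\Phi(t')-\log\Phi(t)=\varphi(t)^2=\varphi(t')^2$. Also, $\Phi_r(t')-\Phi(t')^2=\int_0^r\varphi_\lambda(t',t')\,\dd\lambda$, and this number lies between $-\bar\Phi(t')^2$ and $\bar\Phi(t')$. So the contribution is at least
$$
(1-o(1))\int_0^r\big(\varphi_\lambda(t',t')-\varphi(t')^2\big)\,\dd\lambda-N^{-3+o(1)} .
$$
In view of~\eqref{eq:phi2}, after division by $\varphi(t)^2$ this is at least
$$
|r|-o(1)\ \text{ if }r<0,\qquad N^c\ \text{ if }r\geq\delta/2,\qquad cu^{-4}\ \text{ if }|r|\geq u^{-3}.
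$$
As in~\eqref{eq:omega}, the integral of $2f'(2t)\Phi^N\varphi^2$ over $|t-u|\leq a_0/u$ is $(2-o(1))\omega$ when $a_0\to\infty$ slowly.

The matching $\{i,i'\}$ now gives the first inequality, and the matching on $Z$ gives the second. The graph of neighbors outside $Z$ has bounded degree, so it contains a matching with at least $c(\nu-|B|)$ edges, each with $r\leq-\beta/2$. This gives the third inequality. Finally, let $L$ be the vertex set of a maximal matching in the graph $\{|r_{ij}|>u^{-3}\}$. Then
\begin{equation}\label{eq:L}
|L|\leq N^{2+o(1)}\Delta .
\end{equation}

For the last inequality take $t\in[u+1,u+2]$ and write $\varphi=\varphi(t)$, $\Phi=\Phi(t)$. Then $\varphi=N^{-1+o(1)}$ and $tN\varphi=o(1)$. Replace the coordinates of $X$ in $L$ by independent standard normal variables, and mark the resulting objects with a tilde. Thus $|\tilde r_{ij}|\leq u^{-3}$ for $i\neq j$. Since $\varphi_\lambda(t,t)\leq\varphi^2$ for $\lambda\leq0$, identity~\eqref{eq:plackett} and Lemma~\ref{lem:row} give
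\begin{equation}\label{eq:tilde}
F_X(t)\geq F_{\tilde X}(t)-|L|N^{5/6}\varphi^2,\qquad\tilde S+\tilde V\geq S+V-4|L|N^{5/6}.
\end{equation}
Let $H(\tau)$ be the probability that a centered Gaussian vector with unit variances and correlations $\tau\tilde r_{ij}$ has all coordinates at most $t$. For $0\le\tau<1$,
$$
H'(\tau)=\sum_{i<j}\tilde r_{ij}\,\varphi_{\tau\tilde r_{ij}}(t,t)\,P_{ij},
$$
where $P_{ij}$ is the conditional probability from~\eqref{eq:plackett}.

To estimate $P_{ij}$, put $b_l=\tau(|\tilde r_{il}|+|\tilde r_{jl}|)$. After conditioning and standardizing, the remaining coordinates have thresholds $t+O(tb_l)$ and correlations $O(\tau|\tilde r_{ll'}|+b_lb_{l'})$. Remove these correlations using~\eqref{eq:plackett}, in which all densities are $O(\varphi^2)$, and then move the thresholds to $t$. With $A_i=\sum_{l\neq i}|\tilde r_{il}|\leq N$, this gives
$$
|P_{ij}-\Phi^{N-2}|\leq C\tau\Big(t\varphi(A_i+A_j)+\varphi^2\sum_lA_l\Big).
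$$
As $\sum A_i^2\leq N\tilde V$ and $(\sum A_i)^2\leq N^2\tilde V$, replacing every $P_{ij}$ by $\Phi^{N-2}$ changes $H'(\tau)$ by $o(\tau\varphi^2\tilde V)$. By~\eqref{eq:phi2}, $r\varphi_{\tau r}(t,t)\geq\varphi^2(r+ct^2\tau r^2)$ for $|r|\leq u^{-3}$. Integrating in $\tau$, we obtain
$$
F_{\tilde X}(t)-\Phi^N\geq\tfrac12\Phi^{N-2}\varphi^2(\tilde S+\tilde V).
$$
Since $\Phi^{N-2}\to1$, inequalities~\eqref{eq:tilde} give $S+V\leq C\varphi^{-2}(F_X(t)-\Phi^N)+C|L|N^{5/6}$. Integrate over $t\in[u+1,u+2]$ and use~\eqref{eq:L}.
\end{proof}

\subsection{Ordinary vertices}
For these we need a version of Lemma~\ref{lem:share} that is exact at the simplex.

\begin{lemma}\label{lem:ord}
For $Y=X$,
$$
\sum_{i\text{ ordinary}}\big(\Gamma_i(\cW)-s_0\big)\geq\frac{cs}N\sum_{i\text{ ordinary}}\kappa_i-o(\Delta).
$$
\end{lemma}

\begin{proof}
Fix $(x,y)\in\cW$ and put $I=[-y,x]$. Its barycenter satisfies $|z_I|\leq N^{-1/2}$. Given $X_i=x$, the $j$-th constraint in $Q_i$ is the slab $\langle g,v_j-r_{ij}v_i\rangle\in I-r_{ij}x$. Apply~\eqref{eq:prod} with $z=z_I(v_0-v_i)$. By~\eqref{eq:v0}, $|z|^2=(N-1)z_I^2$ and $\langle z,v_j-r_{ij}v_i\rangle=(1-r_{ij})z_I$. Using~\eqref{eq:bary}, we get
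\begin{equation}\label{eq:exact}
\log\frac{Q_i}{Q^0}\geq\sum_{j\neq i}\big(\Lambda(r_{ij})-\Lambda(0)\big),\qquad
\Lambda(r):=\log\psi\Big(\frac{I-rx-(1-r)z_I}{\sqrt{1-r^2}}\Big).
\end{equation}
On $\cW_1$ we may add $c\kappa_i/N$ to the right-hand side. Indeed, the shift moves the endpoints by $O(N^{-1/2})$, so the proof of~\eqref{eq:block} applies to the shifted slabs.

For $|r|\leq\beta+2/N$, the interval in~\eqref{eq:exact} is $[-t_1,t_2]$ with $t_1,t_2\geq(1-12\beta)u$, and the first two derivatives of $t_1,t_2$ in $r$ are $O(u)$. We have
$$
\log\psi([-t_1,t_2])=\min_\theta\Big\{\frac{\theta^2}2+\log\big(\Phi(t_2-\theta)-\bar\Phi(t_1+\theta)\big)\Big\}.
$$
For $|\theta|\leq1$, all first and second partial derivatives of the last logarithm are $O(N^{-0.95})$. So the minimum is attained in $(-1,1)$. By the implicit function theorem, its first and second derivatives in $t_1,t_2$ are also $O(N^{-0.95})$. Hence $|\Lambda'|,|\Lambda''|\leq N^{-9/10}$ for these $r$, and for ordinary $i$
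$$
\frac{Q_i}{Q^0}\geq1+\Lambda'(0)\sum_{j\neq i}r_{ij}-N^{-9/10}\sum_{j\neq i}r_{ij}^2+\frac{c\kappa_i}N\ind_{\cW_1}.
$$
Sum over ordinary $i$. By Lemma~\ref{lem:row}, the resulting sum of the $r_{ij}$ has absolute value at most $S+\nu N^{5/6}$. Now integrate against $2\varphi wQ^0$, which has mass $s_0$ on $\cW$ and at least $cs$ on $\cW_1$. By Lemma~\ref{lem:deficit} and $s_0\leq3\omega$, the total error is at most
$$
s_0N^{-9/10}\big(S+V+\nu N^{5/6}\big)\leq N^{-1/15+o(1)}\Delta .
$$
This proves the lemma.
\end{proof}

\subsection{Completion of the proof}
We first show that the region outside $\cW$ is negligible:
\begin{equation}\label{eq:out}
\E\,G(X)-\E\,G(\eta)\geq-CN^{-20}(S+V)=-o(\Delta).
\end{equation}
If $V>1/2$, this follows from $G\geq0$ and~\eqref{eq:G}. If $V\leq1/2$, write the covariance matrix of $X$ as $\mathrm{Id}+A$, and let $\mathcal L$ be the density of $X$ with respect to $\gamma$. The projection of $\mathcal L(\eta)$ onto polynomials of degree at most two is $1+\sum_{i<j}r_{ij}\eta_i\eta_j$. Therefore
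$$
\Big\|\mathcal L(\eta)-1-\sum_{i<j}r_{ij}\eta_i\eta_j\Big\|_{L^2}^2=\det(\mathrm{Id}-A^2)^{-1/2}-1-\frac V2\leq CV^2 .
$$
By permutation invariance, $\E[G(\eta)\eta_i\eta_j]$ does not depend on $i\neq j$, and by~\eqref{eq:G} its absolute value is at most $N^{-20}$. Cauchy--Schwarz now gives~\eqref{eq:out}.

Next use Lemma~\ref{lem:ord} for the ordinary indices, Lemma~\ref{lem:share} for the other indices outside $B$, and $\Gamma_i\geq0$ on $B$. With~\eqref{eq:G} and~\eqref{eq:out}, this yields
$$
\Gamma(X)-\Gamma(\eta)\geq-s_0(k+|B|)+cs\Theta-o(s\nu)-o(\Delta).
$$
By~\eqref{eq:Theta} and Lemma~\ref{lem:deficit}, the right-hand side is at least $-sk(1-c_0m/N)-o(\Delta)$, and $sk\leq(1+o(1))\chi\Delta$. Inserting this in~\eqref{eq:deficit}, we obtain
$$
0\geq\Delta\Big(1-\chi\Big(1-c_0\frac mN\Big)-o(1)\Big).
$$
So either $\chi(1-c_0m/N)\geq1-o(1)$ or $\Delta=0$. In the latter case $V=0$ by Lemma~\ref{lem:deficit}, and $\xi$ is a simplex vector. Finally, \eqref{eq:small} gives $\Delta\leq3N\omega$, whence $|B|\leq3N^{1-c}=o(N)$. \hfill$\Box$

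\end{document}
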